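\documentclass[a4paper]{article}

\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\XX}{\mathtt{X}}
\newcommand{\YY}{\mathtt{Y}}
\newcommand{\SHN}{[\![\mathtt{H}]\!]}
\newcommand{\SHP}{\langle\!\langle\mathtt{H}\rangle\!\rangle}
\newcommand{\WHN}{[\mathtt{H}]}
\newcommand{\WHP}{\langle\mathtt{H}\rangle}
\newcommand{\STN}{[\![\mathtt{T}]\!]}
\newcommand{\WTN}{[\mathtt{T}]}
\newcommand{\MM}{\mathtt{M}}
\newcommand{\CC}{\mathtt{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\Ac}{\mathbf{A}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Aut}{\mathcal{A}}
\newcommand{\But}{\mathcal{B}}
\newcommand{\me}{\mathsf{e}}
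\newcommand{\mo}{\mathsf{e}_0}
\newcommand{\ms}{\mathsf{s}}
\newcommand{\al}{\mathsf{al}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\cost}{\mathrm{cost}}

\title{How many ontic rules do historical/temporal necessities need?\\
Rational growth exponents for recomputed expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\setlength{\parskip}{0.33em}

\begin{abstract}
\noindent
Ju and Zhou interpret strong/weak historical/temporal necessities by finite systems of prioritized ontic rules. We keep their language, models and contexts, and let the agent recompute her expected timelines from her rules when something unexpected has happened. We ask for the least number of rules with which a formula can be true on all accepted timelines until the instant $t$. For formulas for which this is possible for every $t$, our answer has three parts.
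First, the number is bounded or has the order $t^\alpha$ for a rational $\alpha\in(0,1]$, and an algorithm finds the case and the exponent.
Second, every such $\alpha$ occurs. Fractional exponents require a temporal necessity: without one, the number is $\mu t+O(1)$ for a computable rational $\mu$.
Third, with either temporal necessity, it is undecidable whether the number of rules needed per instant is at least $1/2$ in the limit.
The proofs use translations between formulas and max-plus automata in both directions.

\medskip

\noindent\textbf{Keywords:} historical/temporal necessities, ontic rules, expected timelines, surprises, growth exponents, max-plus automata
\end{abstract}

\section{Introduction}

\subsubsection*{Our work}

In the theory of Ju and Zhou \cite{JZ}, an agent has finitely many \emph{ontic rules}, ordered by priority. Her undefeatable rules select the \emph{accepted} timelines of a tree, and her whole system selects the \emph{expected} ones. Strong necessities range over accepted timelines and weak necessities over expected ones. A necessity is \emph{historical} if it looks only at timelines through the present moment, and \emph{temporal} if it also looks at the other timelines, at the present instant.

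We study how large the system of rules has to be if a description of the world in these terms is to stay true for a long time.

\subsubsection*{Weak historical necessity after something unexpected}

One of the motivating examples of \cite{JZ} concerns a man who is bitten by a snake and then, by luck, receives an antidote. In the historical sense, he should recover. In the temporal sense, he should die. The two claims have the form $\WHN\XX p\land\WTN\XX\neg p$, where $\WHN$ and $\WTN$ are the two weak necessities and $\XX$ means \emph{next}.

In the formal semantics of \cite{JZ}, expected timelines are computed once, at the beginning, and are afterwards only restricted. Thus this conjunction implies $\WHN\bot$: once the man has been lucky, everything should happen to him. There is a direct way to avoid this. We apply the procedure of \cite{JZ} for computing expected timelines to the timelines through the present moment. This changes the domain of $\WHN$ only where it was empty. All our results concern this \emph{recomputed} clause.

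\subsubsection*{Our question}

Under the original clause, two rules can replace any ontic system \cite{JZ}. Under the recomputed clause, the agent gives up some rules at each surprise, so their number matters. Consider two descriptions, each meant to hold every day, whatever has happened.

\begin{enumerate}[label=(\arabic*)]
\item\label{ex:alarm} \emph{The alarm \textbf{should} be silent tomorrow, but it \textbf{might} ring.}
\item\label{ex:machine} \emph{The alarm \textbf{should} be silent tomorrow. Today is \textbf{necessarily} an inspection day or \textbf{necessarily} not one, however things could have gone. An inspection \textbf{might} make the alarm ring. A fault \textbf{might} arise on any day, and \textbf{might} make the alarm ring daily until the next inspection.}
\end{enumerate}

\noindent If ``should'' is not vacuous, keeping \ref{ex:alarm} true for $t$ days takes $t+O(1)$ rules. Keeping \ref{ex:machine} true takes $\sqrt t+O(1)$ rules, with the best calendar of inspections. See Examples \ref{example:alarm} and \ref{example:machine}.

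Let $\rho_\phi(t)$ be the least number of rules with which a formula $\phi$ can be kept true until $t$. How can $\rho_\phi$ grow?

\subsubsection*{Our answer}

Assume $\rho_\phi(t)$ is finite for all $t$, which is a decidable condition. Then $\rho_\phi(t)+1=\Theta(t^\alpha)$ for a computable rational $\alpha\in[0,1]$, and all these exponents occur. For example, some formula needs about $t^{3/7}$ rules, but no formula needs about $\log t$ or $t^{1/\sqrt2}$ rules.

The answer separates the two kinds of necessity. With only historical necessities, the exponent is $0$ or $1$, and the number of rules needed per instant is a computable rational. Adding either temporal necessity yields all rational exponents in between, and makes it undecidable to compare that number with $1/2$.

Our main step shows that any model can be folded into a graph whose width depends only on the formula, while the number of surprises on a timeline at most doubles. This lets us use a theorem of Colcombet, Daviaud and Zuleger \cite{CDZ} on max-plus automata. A converse translation turns automata into formulas.

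\subsubsection*{The structure of this paper}

Section \ref{sec:theory} gives the semantics and defines $\rho_\phi$, and Section \ref{sec:surprises} relates rules to surprises. Section \ref{sec:results} states the results. Section \ref{sec:related} discusses earlier work, and Section \ref{sec:conclusion} concludes. The two translations and the proofs of the theorems are in Appendices \ref{app:A} and \ref{app:B}.

\part{}

\textit{This part sets up the question and reduces counting rules to counting surprises.}

\section{Historical/temporal necessities with recomputed expectations}
\label{sec:theory}

The language, models and contexts below are those of \cite{JZ}.

\subsection{Language}

\begin{definition}[The language $\Phi$]
Where $p$ ranges over countably many atoms, $\Phi$ is given by
\[
\phi::=\bot\mid p\mid\neg\phi\mid(\phi\land\phi)\mid\XX\phi\mid\YY\phi\mid\SHN\phi\mid\WHN\phi\mid\STN\phi\mid\WTN\phi .
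\]
\end{definition}

The operators $\SHN$ and $\WHN$ are the strong and weak historical necessities, with duals $\SHP$ and $\WHP$. The operators $\STN$ and $\WTN$ are the strong and weak temporal necessities. The \textbf{$\XX$-depth} of a formula is the greatest number of nested occurrences of $\XX$ in it.

\subsection{Models and contexts}

\begin{definition}[Models]
A \textbf{model} $\MM=(W,r,<,V)$ is a rooted tree with a valuation $V$ of the atoms. Here $w<v$ means that $v$ is a child of $w$. Every state has a child and lies at a finite distance from the root $r$, called its \textbf{instant}. A \textbf{timeline} is an infinite sequence $\pi$ with $r=\pi[0]<\pi[1]<\cdots$.
\end{definition}

\begin{definition}[Contexts]
A \textbf{context} for $\MM$ is a tuple $\CC=(\DD,\succ,\UU)$, where:
\begin{itemize}
\item $\DD$ is a finite set of sets of timelines, the \textbf{ontic rules};
\item $\succ$ is a strict partial order on $\DD$;
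\item $\UU$ is a set of $\succ$-maximal rules, the \textbf{undefeatable} ones.
\end{itemize}
The set of \textbf{accepted} timelines is $\Ac=\bigcap\UU$, and we require $\Ac\ne\emptyset$. The empty intersection is the set of all timelines.
\end{definition}

In \cite{JZ}, a context also has a starting state. Only the subtree generated by that state is ever used, so we take it to be the root. We call a state $w$ a \textbf{moment} if it lies on an accepted timeline, and write $\Ac_w$ for the set of accepted timelines through $w$. By the children of a moment, we mean those that are moments.

The \textbf{hierarchy} of $\CC$ is the sequence $(\DD_0,\dots,\DD_n)$ obtained by repeatedly removing all maximal rules until none is left. If $\DD=\emptyset$, then $n=0$ and $\DD_0=\emptyset$. Put $S_k=\bigcap(\DD_0\cup\dots\cup\DD_k)$. Note $\Ac\supseteq S_0\supseteq\dots\supseteq S_n$ and $n\le|\DD|$.

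\begin{definition}[Expected timelines at a moment]
For a moment $w$, let $k(w)$ be the greatest $k$ with $S_k\cap\Ac_w\neq\emptyset$, and put $\Ex_w=S_{k(w)}\cap\Ac_w$. If there is no such $k$, put $\Ex_w=\emptyset$.
\end{definition}

Note $\Ex_r$ is exactly the set of expected timelines of \cite{JZ}.

\subsection{Semantics}

\begin{definition}[Semantics for $\Phi$]
\label{def:semantics}
Fix $\MM$ and $\CC$. For $\pi\in\Ac$ and $i\in\mathbb N$, Boolean connectives have their usual clauses, and:
\[
\begin{array}{lll}
\pi,i\Vdash p&\Leftrightarrow&\pi[i]\in V(p)\\
\pi,i\Vdash\XX\phi&\Leftrightarrow&\pi,i+1\Vdash\phi\\
\pi,i\Vdash\YY\phi&\Leftrightarrow&i=0\text{ or }\pi,i-1\Vdash\phi\\
\pi,i\Vdash\SHN\phi&\Leftrightarrow&\pi',i\Vdash\phi\text{ for all }\pi'\in\Ac_{\pi[i]}\\
\pi,i\Vdash\WHN\phi&\Leftrightarrow&\pi',i\Vdash\phi\text{ for all }\pi'\in\Ex_{\pi[i]}\\
\pi,i\Vdash\STN\phi&\Leftrightarrow&\pi',i\Vdash\phi\text{ for all }\pi'\in\Ac\\
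\pi,i\Vdash\WTN\phi&\Leftrightarrow&\pi',i\Vdash\phi\text{ for all }\pi'\in\Ex_r
\end{array}
\]
\end{definition}

\paragraph{Remarks}
The only difference from \cite{JZ} is the domain of $\WHN$ at $w$, which is $\Ex_r\cap\Ac_w$ there. If that set is nonempty, then $k(w)=k(r)$, so it equals $\Ex_w$.

Ju and Zhou wonder whether a historical necessity can be regarded as a temporal necessity confined to the timelines through the present world. The recomputed clause takes this view: $\Ex_w$ is obtained from the timelines through $w$ just as $\Ex_r$ is obtained from all timelines.

\subsection{Rule numbers}

\begin{definition}[Sustaining and rule numbers]
We say $(\MM,\CC)$ \textbf{sustains $\phi$ until $t$} if $\pi,i\Vdash\phi$ for all $\pi\in\Ac$ and $i\le t$. The \textbf{rule number} $\rho_\phi(t)$ is the least $|\DD|$ among all $(\MM,\CC)$ sustaining $\phi$ until $t$, and is $\infty$ if there is none. We say $\phi$ is \textbf{sustainable} if $\rho_\phi(t)$ is finite for every $t$.
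\end{definition}

Equivalently, $\rho_\phi(t)$ is the least number of rules needed to satisfy $\bigwedge_{i\le t}\STN\XX^i\phi$ at the instant $0$. Throughout, asymptotic notation refers to $t\to\infty$, with constants depending on $\phi$.

\section{Ontic rules and surprises}
\label{sec:surprises}

Definition \ref{def:semantics} uses a context only through the sets $\Ac$ and $\Ex_w$. So truth and sustaining make sense in the following structures.

\begin{definition}[Expectation structures and surprises]
An \textbf{expectation structure} consists of a model, a nonempty set $\Ac$ of timelines, and a set $\Ex_w\subseteq\Ac_w$ for every moment $w$, such that for all moments $w<v$, one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\Ex_v=\Ex_w\cap\Ac_v$;
\item $\Ex_w\cap\Ac_v=\emptyset$, while $\Ex_w$ and $\Ex_v$ are nonempty.
\end{enumerate}
In the case (b), $v$ is a \textbf{surprise}. We write $s(v)$ for the number of surprises on the path from $r$ to $v$, including $v$.
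\end{definition}

\begin{lemma}[From rules to surprises]
\label{lem:rules-surprises}
Every context determines an expectation structure in which $s(v)\le|\DD|$ for all moments $v$.
\end{lemma}

\begin{proof}
Let $w<v$ be moments. Note $\Ac_v\subseteq\Ac_w$. So if $k(v)$ is defined, then $k(w)$ is defined and $k(v)\le k(w)$. If $k(v)$ is undefined, both sides of (a) are empty. If $k(v)=k(w)$, then (a) holds. If $k(v)<k(w)$, then (b) holds. Thus a timeline has at most $n\le|\DD|$ surprises.
\end{proof}

\begin{lemma}[From surprises to rules]
\label{lem:surprises-rules}
For every expectation structure on $\MM$, there are contexts $\CC_0,\CC_1,\dots$ for $\MM$ such that:
\begin{enumerate}[label=(\arabic*)]
\item $\CC_N$ has at most $N+2$ rules, all of which are rules of $\CC_{N+1}$;
\item if the structure sustains a formula $\phi$ of $\XX$-depth $d$ until $t$, and $s(v)\le N$ for all moments $v$ of instant at most $t+d$, then $(\MM,\CC_N)$ sustains $\phi$ until $t$.
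\end{enumerate}
\end{lemma}

\begin{proof}
Put $P_j=\bigcup\{\Ex_w\mid s(w)\le j\}$. Then $P_0\subseteq P_1\subseteq\dots\subseteq\Ac$. The rules of $\CC_N$ are $\Ac,P_0,\dots,P_N$. Its order consists of the pairs $P_i\succ P_j$ with $P_i\supsetneq P_j$, and $\UU=\{\Ac\}$. Note $\Ac$ is maximal. Then (1) holds, and the sets $S_k$ of $\CC_N$ are the distinct sets among $P_N,\dots,P_0$.

Let $v$ be a moment. We claim: \emph{if $\pi\in\Ex_w\cap\Ac_v$, then $\Ex_v\ne\emptyset$ and $s(w)\ge s(v)$; if moreover $s(w)=s(v)$, then $\pi\in\Ex_v$.} Both $w$ and $v$ lie on $\pi$.
\begin{itemize}
\item Assume $w$ is not later than $v$. By induction along $\pi$, the case (a) applies at every step after $w$, and $\pi$ stays expected. Then $\pi\in\Ex_v$ and $s(w)=s(v)$.
\item Assume $w$ is later than $v$. Then $s(w)\ge s(v)$. If $\Ex_v$ were empty, (a) would apply at all later steps and $\Ex_w$ would be empty. If $s(w)=s(v)$, then (a) applies at every step from $v$ to $w$, so $\Ex_w\subseteq\Ex_v$.
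\end{itemize}

Now assume $s(v)\le N$. By the claim, if $\Ex_v=\emptyset$, then no $P_j$ meets $\Ac_v$. If $\Ex_v\ne\emptyset$, then the least $j$ such that $P_j$ meets $\Ac_v$ is $s(v)$, and $P_{s(v)}\cap\Ac_v=\Ex_v$. In both cases, the set of timelines expected at $v$ by $\CC_N$ is $\Ex_v$.

By induction on formulas, the truth of a formula of $\XX$-depth $d$ at the instant $i$ depends on the sets $\Ex_v$ only for $v$ of instant at most $i+d$. Then (2) follows.
\end{proof}

\begin{example}[The alarm]
\label{example:alarm}
The description \ref{ex:alarm} is $\phi=\WHP\top\land\WHN\XX\neg\al\land\SHP\XX\al$. If $\phi$ is sustained until $t$, some accepted timeline has $\al$ at the instants $1,\dots,t$, and all these moments are surprises. Conversely, take the binary tree in which exactly one child of each state has $\al$. Accept all timelines, and let $\Ex_w$ contain just the timeline through $w$ with no later $\al$. By the two lemmas, $t\le\rho_\phi(t)\le t+3$.
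\end{example}

\part{}

\textit{This part determines the possible growth rates of rule numbers.}

\section{How rule numbers grow}
\label{sec:results}

\subsection{Arbitrary formulas}

\begin{theorem}[Rational growth]
\label{thm:growth}
It is decidable whether a formula of $\Phi$ is sustainable. For every sustainable $\phi$, there is a rational $\alpha\in[0,1]$, computable from $\phi$, such that
\[
\rho_\phi(t)+1=\Theta(t^\alpha).
\]
Moreover, there are one model $\MM$ and contexts $\CC^0,\CC^1,\dots$ for it such that $(\MM,\CC^t)$ sustains $\phi$ until $t$, $\CC^t$ has $O(t^\alpha)$ rules, and all its rules are rules of $\CC^{t+1}$.
\end{theorem}

We call $\alpha$ the \textbf{exponent} of $\phi$. By the last statement, the optimal order can be reached by an agent who does not know $t$ in advance and learns rules as time passes.

\begin{corollary}[Sustaining forever]
\label{cor:forever}
Some $(\MM,\CC)$ makes $\phi$ true on all accepted timelines at all instants if and only if $\phi$ is sustainable with exponent $0$. This property of $\phi$ is decidable.
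\end{corollary}

\subsection{Formulas without temporal necessities}

\begin{theorem}[Bounded or linear growth]
\label{thm:historical}
Let $\phi$ be sustainable and contain neither $\STN$ nor $\WTN$. There is a rational $\mu\in[0,1]$, computable from $\phi$, such that $\rho_\phi(t)=\mu t+O(1)$.
\end{theorem}

\subsection{Formulas with one temporal necessity}

Fix $\Box\in\{\STN,\WTN\}$. Let $\Phi_\Box$ consist of the formulas in which $\Box$ is applied only to atoms and the other temporal necessity does not occur.

\begin{theorem}[All rational exponents occur]
\label{thm:all}
For all integers $1\le p\le q$, there is a sustainable $\phi\in\Phi_\Box$ such that $\rho_\phi(t)=(1+o(1))\,t^{p/q}$.
\end{theorem}

The exponent $0$ is attained by $\top$.

\begin{theorem}[Undecidability of the leading constant]
\label{thm:undecidable}
There is a computable sequence $\phi_0,\phi_1,\dots$ of sustainable formulas of $\Phi_\Box$ such that every $\lambda_n=\lim_t\rho_{\phi_n}(t)/t$ exists and is positive, but $\{n\mid\lambda_n\ge1/2\}$ is undecidable.
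\end{theorem}

Both theorems use the following translation. A \textbf{0/1-automaton} $\Aut=(Q,\Gamma,\Delta)$ has finite nonempty sets $Q$ of states and $\Gamma$ of letters, and transitions $\Delta\subseteq Q\times\Gamma\times\{0,1\}\times Q$. The third component of a transition is its weight, and weights are added along paths. For a word $u$, let $h_\Aut(u)$ be the greatest weight of a path labeled by a factor of $u$, that is, by a possibly empty block of consecutive letters. Put
\[
H_\Aut(t)=\min\{h_\Aut(u)\mid u\in\Gamma^t\}.
\]
Note $h_\Aut(u)\le|u|$ and $h_\Aut(u)\le h_\Aut(uu')\le h_\Aut(u)+h_\Aut(u')$.

\begin{definition}[The formula of an automaton]
Take distinct atoms $\cc_a$ for $a\in\Gamma$, $\st_y$ for $y\in Q$, $\go$ and $\al$. Put $\theta_0=\top$ and $\theta_1=\al$. The formula $\phi_\Aut\in\Phi_\Box$ is the conjunction of:
\begin{enumerate}[label=(F\arabic*),leftmargin=3.33em]
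\item $\bigvee_{a\in\Gamma}\Box\cc_a$;
\item $\WHP\top\land\WHN\XX\neg\al$;
\item $(\YY\bot\to\go)\land\big(\go\to(\SHP\XX\go\land\bigwedge_{y\in Q}\st_y)\big)$;
\item $(\st_y\land\Box\cc_a)\to\SHP\XX(\st_{y'}\land\theta_k)$, for every $(y,a,k,y')\in\Delta$.
\end{enumerate}
\end{definition}

Intuitively, (F1) fixes a calendar shared by all timelines. By (F3) and (F4), every path of $\Aut$ on a part of the calendar is possible. By (F2), its transitions of weight $1$ are surprises.

\begin{lemma}[Simulation]
\label{lem:simulation}
For every 0/1-automaton $\Aut$ and every $t$,
\[
H_\Aut(t)\le\rho_{\phi_\Aut}(t)\le H_\Aut(t)+3 .
\]
\end{lemma}

\begin{example}[Inspections]
\label{example:machine}
We formalize the description \ref{ex:machine} as $\phi_\Aut$, where $\Aut$ has the letters $\mathtt i$ (inspection) and $\mathtt n$ (no inspection), and the transitions
\[
(y,\mathtt i,1,y),\qquad(y,\mathtt n,0,y),\qquad(y',\mathtt n,1,y').
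\]
The state $y$ counts alarms caused by inspections, and $y'$ counts alarms caused by one fault. Then $h_\Aut(u)\le k$ if and only if $u$ has at most $k$ inspections and at most $k$ consecutive days without one. The longest such word has length $k+(k+1)k=(k+1)^2-1$. Thus $H_\Aut(t)=\lceil\sqrt{t+1}\,\rceil-1$, and $\rho_{\phi_\Aut}(t)=\sqrt t+O(1)$.
\end{example}

Appendix \ref{app:A} proves Theorems \ref{thm:growth} and \ref{thm:historical} and Corollary \ref{cor:forever}. Appendix \ref{app:B} proves Lemma \ref{lem:simulation} and Theorems \ref{thm:all} and \ref{thm:undecidable}.

\section{Comparison to some related work}
\label{sec:related}

\paragraph{Ontic systems}
The closest result is the observation in \cite{JZ} that a context can be replaced by two rules, its accepted and its expected timelines. Ju and Zhou point out that this simplification hides the nonmonotonic character of weak necessities. Our theorems measure what is lost when expectations are recomputed. Ju \cite{Ju} treats conditional weak necessity, at a single instant, by adding the antecedent to the context with top priority. The recomputed clause is in the same spirit, with the history so far as the antecedent. In deontic logic, van Berkel and Lyon \cite{BL} discuss problems with two-valued utilities once time is added. We know of no earlier study of the growth of the number of rules, or of priority levels, that a formula requires.

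\paragraph{Belief change}
The sets $S_k$ play the role of Grove's spheres \cite{Gro}. Conditioning a fixed plausibility order on timelines is studied by Friedman and Halpern \cite{FH}. Our condition on expectation structures is a version of the qualitative Bayes rule, and Bonanno \cite{Bon07,Bon12} relates such conditions to plausibility orders in branching time. Lemmas \ref{lem:rules-surprises} and \ref{lem:surprises-rules} are a counting version of this familiar idea.

\paragraph{Automata and games}
We use three published theorems, stated as Facts \ref{fact:CDZ}, \ref{fact:ZP} and \ref{fact:DGM} below. They concern the asymptotics of max-plus automata \cite{CDZ}, mean-payoff games \cite{ZP}, and the comparison of max-plus automata \cite{DGM}. Rationality and undecidability ultimately come from them. In particular, Theorem \ref{thm:undecidable} is a logical counterpart of the undecidability result of \cite{DGM} for the tropical joint spectral radius.

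Fractional exponents are known for automata, and the automaton in Example \ref{example:machine} is the standard example; see \cite{CDZ} and the discussion in \cite{GLN}. We do not claim this phenomenon as new for automata. We give a self-contained family in Appendix \ref{app:B} because we need sharp estimates, and prove them in the manner of the Loomis--Whitney inequality \cite{LW}.

Our contribution is the correspondence between these objects and ontic systems. The types in Appendix \ref{app:A} follow the usual quasimodel method \cite{GKWZ}. That method alone does not control surprises, which is the purpose of Lemma \ref{lem:folding}.

\section{Concluding remarks}
\label{sec:conclusion}

We have shown that, with recomputed expectations, the possible orders of growth of rule numbers of sustainable formulas are exactly the powers $t^\alpha$ with rational $\alpha\in[0,1]$. The exponent is computable, and it can be fractional only in the presence of a temporal necessity.

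Two questions remain open. One is whether $\rho_\phi(t)/t^\alpha$ always converges; Theorem \ref{thm:growth} determines $\rho_\phi$ only up to constant factors. The other concerns the form of rules. As in \cite{JZ}, our rules are arbitrary sets of timelines. If rules must be expressed in a given language, our lower bounds still hold, but the upper bounds need new arguments.

\begin{thebibliography}{GKWZ03}

\bibitem[BL19]{BL}
K.~van Berkel and T.~Lyon.
A neutral temporal deontic STIT logic.
In \emph{Logic, Rationality, and Interaction}, 2019. arXiv:1907.03265.

\bibitem[Bon07]{Bon07}
G.~Bonanno.
Axiomatic characterization of the AGM theory of belief revision in a temporal logic.
\emph{Artificial Intelligence}, 171:144--160, 2007.

\bibitem[Bon12]{Bon12}
G.~Bonanno.
Belief change in branching time: AGM-consistency and iterated revision.
\emph{Journal of Philosophical Logic}, 41:201--236, 2012.

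\bibitem[CDZ14]{CDZ}
T.~Colcombet, L.~Daviaud, and F.~Zuleger.
Size-change abstraction and max-plus automata.
In \emph{MFCS 2014}, LNCS 8634, pages 208--219, 2014.

\bibitem[DGM17]{DGM}
L.~Daviaud, P.~Guillon, and G.~Merlet.
Comparison of max-plus automata and joint spectral radius of tropical matrices.
In \emph{MFCS 2017}, LIPIcs 83, pages 19:1--19:14, 2017. We use the numbering of arXiv:1612.02647.

\bibitem[FH97]{FH}
N.~Friedman and J.~Y. Halpern.
Modeling belief in dynamic systems, part I: Foundations.
\emph{Artificial Intelligence}, 95:257--316, 1997.

\bibitem[GKWZ03]{GKWZ}
D.~Gabbay, A.~Kurucz, F.~Wolter, and M.~Zakharyaschev.
\emph{Many-Dimensional Modal Logics: Theory and Applications}.
Elsevier, 2003.

\bibitem[GLN25]{GLN}
P.~Gallot, N.~Lhote, and L.~T.~D. Nguy\^en.
The structure of polynomial growth for tree automata/transducers and MSO set queries.
arXiv:2501.10270, 2025.

\bibitem[Gro88]{Gro}
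A.~Grove.
Two modellings for theory change.
\emph{Journal of Philosophical Logic}, 17:157--170, 1988.

\bibitem[Ju22]{Ju}
F.~Ju.
A logical theory for conditional weak ontic necessity based on context update.
arXiv:2208.11917, 2022.

\bibitem[JZ22]{JZ}
F.~Ju and W.~Zhou.
Historical/temporal necessities/possibilities, and a logical theory of them in branching time.
arXiv:2208.11922, first posted in 2022.

\bibitem[LW49]{LW}
L.~H. Loomis and H.~Whitney.
An inequality related to the isoperimetric inequality.
\emph{Bulletin of the American Mathematical Society}, 55:961--962, 1949.

\bibitem[ZP96]{ZP}
U.~Zwick and M.~Paterson.
The complexity of mean payoff games on graphs.
\emph{Theoretical Computer Science}, 158:343--359, 1996.

\end{thebibliography}

\appendix

\section{From formulas to automata}
\label{app:A}

Fix a formula $\phi$ of $\XX$-depth $d$, and let $\Sigma$ be the set of its subformulas. The plan is as follows. We define a finite graph whose walks describe models instant by instant. We show that walks unfold to expectation structures, and that expectation structures fold to walks with at most twice as many surprises. Then we determine the least cost of a long walk.

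\subsection{Types, clusters and layers}

We use three marks. Intuitively, $\me$ says that the timeline is expected at the present moment, $\mo$ that it is expected at the root, and $\ms$ that the present moment is a surprise. Each condition below applies to all formulas of the indicated form in $\Sigma$.

\begin{definition}[Types, clusters and layers]
A \textbf{type} is a set $\tau\subseteq\Sigma\cup\{\me,\mo,\ms\}$ such that $\phi\in\tau$; $\bot\notin\tau$; $\neg\psi\in\tau$ iff $\psi\notin\tau$; and $\psi\land\chi\in\tau$ iff $\psi,\chi\in\tau$.

A \textbf{cluster} is a nonempty set $m$ of types that agree on atoms and on $\ms$, such that for all $\tau\in m$:
\begin{itemize}
\item $\SHN\psi\in\tau$ iff $\psi$ is in all types of $m$;
\item $\WHN\psi\in\tau$ iff $\psi$ is in all types of $m$ containing $\me$.
\end{itemize}
Put $\sigma(m)=1$ if the types of $m$ contain $\ms$, and $\sigma(m)=0$ otherwise. A cluster is \textbf{initial} if each of its types contains all $\YY\psi\in\Sigma$, omits $\ms$, and contains both or neither of $\me$ and $\mo$.

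A \textbf{node} is a pair $x=(m,j)$, where $m$ is a cluster and $j\in\{0,1\}$. Its types are those of $m$, and $\sigma(x)=\sigma(m)$. A \textbf{layer} is a nonempty set $L$ of nodes such that for every type $\tau$ occurring in $L$:
\begin{itemize}
\item $\STN\psi\in\tau$ iff $\psi$ is in all types occurring in $L$;
\item $\WTN\psi\in\tau$ iff $\psi$ is in all types occurring in $L$ that contain $\mo$.
\end{itemize}
A layer is \textbf{initial} if it has the form $\{(m,0)\}$ with $m$ initial.
\end{definition}

\begin{definition}[Covers and links]
For types, write $\tau\rightsquigarrow\tau'$ if:
\begin{itemize}
\item $\XX\psi\in\tau$ iff $\psi\in\tau'$; $\YY\psi\in\tau'$ iff $\psi\in\tau$; and $\mo\in\tau$ iff $\mo\in\tau'$;
\item if $\ms\notin\tau'$, then $\me\in\tau$ iff $\me\in\tau'$;
\item if $\ms\in\tau'$, then $\me\notin\tau$.
\end{itemize}
A set $B$ of clusters \textbf{covers} a cluster $m$ if:
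\begin{enumerate}[label=(C\arabic*),leftmargin=3.33em]
\item for every $\tau\in m$, there are $m'\in B$ and $\tau'\in m'$ with $\tau\rightsquigarrow\tau'$;
\item for all $m'\in B$ and $\tau'\in m'$, there is $\tau\in m$ with $\tau\rightsquigarrow\tau'$;
\item if $m'\in B$ and $\sigma(m')=1$, then both $m$ and $m'$ have a type containing $\me$.
\end{enumerate}
A \textbf{link} is a triple $(L,R,L')$, where $L,L'$ are layers and $R\subseteq L\times L'$, such that every node of $L'$ has an $R$-predecessor, and for every $(m,j)\in L$, the clusters of its $R$-successors cover $m$.
\end{definition}

\begin{definition}[Walks and their costs]
A \textbf{walk} is a finite or infinite sequence of links $(L_i,R_i,L_{i+1})$, $i=0,1,\dots$. It is \textbf{initial} if $L_0$ is initial. A walk of length $0$ is a single layer. A \textbf{thread} of a walk is a sequence of nodes $x_i\in L_i$, one for each layer, with $(x_i,x_{i+1})\in R_i$. For a walk $u$ of length $t$, put
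\[
\cost(u)=\max\{\sigma(x_1)+\dots+\sigma(x_t)\mid x_0\dots x_t\text{ is a thread of }u\}.
\]
\end{definition}

In a link, every node of $L$ has a successor by (C1), and every node of $L'$ has a predecessor. So every thread of a part of a walk extends to the whole walk. Consequently, a part of a walk costs no more than the walk. Also, $\cost(u)\le|u|$ and $\cost(uu')\le\cost(u)+\cost(u')$.

\subsection{Unfolding}

\begin{lemma}[Unfolding]
\label{lem:unfolding}
Let an infinite initial walk be given, and let $N(t)$ be the cost of its first $t$ links. There is an expectation structure in which $\phi$ is true on all accepted timelines at all instants, and $s(v)\le N(t)$ for every moment $v$ of instant at most $t$.
\end{lemma}

\begin{proof}
The states of the model are the threads $x_0\dots x_i$ of the finite prefixes of the walk. The children of a state are its extensions by one node. An atom holds at $x_0\dots x_i$ if it is in the types of $x_i$. Timelines correspond to infinite threads.

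A \emph{run} on a timeline $x_0x_1\dots$ is a sequence $\tau_0\rightsquigarrow\tau_1\rightsquigarrow\cdots$, where $\tau_i$ is a type of $x_i$. Let $\Ac$ be the set of timelines having a run. For a state $w$ of instant $i$, let $\Ex_w$ be the set of timelines through $w$ having a run with $\me\in\tau_i$. Using (C2) backward and (C1) forward, we get:
\begin{itemize}
\item[$(*)$] For every state $w=x_0\dots x_i$ and type $\tau$ of $x_i$, some timeline through $w$ has a run with $\tau_i=\tau$.
\end{itemize}
In particular, every state is a moment.

\textbf{This is an expectation structure.} Let $w=x_0\dots x_i$ and let $v=wx_{i+1}$ be a child. Assume $\sigma(x_{i+1})=0$. Every run on a timeline through $v$ has $\me\in\tau_i$ iff $\me\in\tau_{i+1}$. Then $\Ex_v=\Ex_w\cap\Ac_v$. Assume $\sigma(x_{i+1})=1$. No such run has $\me\in\tau_i$, so $\Ex_w\cap\Ac_v=\emptyset$. By (C3) and $(*)$, $\Ex_w$ and $\Ex_v$ are nonempty. Thus $v$ is a surprise exactly when $\sigma(x_{i+1})=1$, which also gives the bound on $s$.

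\textbf{For every $\psi\in\Sigma$ and every run $\tau_0\tau_1\dots$ on a timeline $\pi$, we have $\pi,i\Vdash\psi$ iff $\psi\in\tau_i$.} We use induction on $\psi$. The atomic and Boolean cases hold by definition. The cases of $\XX$ and $\YY$ follow from the definition of $\rightsquigarrow$ and, for $\YY$ at $i=0$, from $L_0$ being initial.

Let $w=\pi[i]$ end in $x_i$. By $(*)$, the types at the instant $i$ of runs on timelines through $w$ are exactly the types of $x_i$. So, by the inductive hypothesis, $\chi$ holds at $i$ throughout $\Ac_w$ iff $\chi$ is in all types of $x_i$. Likewise, it holds throughout $\Ex_w$ iff it is in all those containing $\me$. The cases $\SHN\chi$ and $\WHN\chi$ follow from the definition of clusters.

Every node of $L_i$ ends some state. So, by $(*)$, the types at the instant $i$ of all runs are exactly the types occurring in $L_i$. Moreover, a run has $\me\in\tau_0$ iff it has $\mo\in\tau_i$. Thus $\chi$ holds at $i$ throughout $\Ac$ iff it is in all types occurring in $L_i$, and throughout $\Ex_r$ iff it is in all those containing $\mo$. The cases $\STN\chi$ and $\WTN\chi$ follow from the definition of layers.

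Every type contains $\phi$, so we are done.
\end{proof}

\subsection{Folding}

Consider an expectation structure sustaining $\phi$ until $t$. For $\pi\in\Ac$ and $i\le t$, let $\tp(\pi,i)$ contain the formulas of $\Sigma$ true at $(\pi,i)$, the mark $\me$ if $\pi\in\Ex_{\pi[i]}$, the mark $\mo$ if $\pi\in\Ex_r$, and the mark $\ms$ if $\pi[i]$ is a surprise. For a moment $w$ of instant $i\le t$, put
\[
\cl(w)=\{\tp(\pi,i)\mid\pi\in\Ac_w\}.
\]
By Definition \ref{def:semantics}, $\cl(w)$ is a cluster, and $\cl(r)$ is initial.

\begin{lemma}[Children give a cover]
\label{lem:cover}
If $w$ is a moment of instant $i<t$, the clusters of its children cover $\cl(w)$.
\end{lemma}

\begin{proof}
For $\pi\in\Ac_w$, the truth conditions and the cases (a) and (b) for expectation structures give $\tp(\pi,i)\rightsquigarrow\tp(\pi,i+1)$. Since $\Ac_w$ is the union of the sets $\Ac_v$ over the children $v$ of $w$, (C1) and (C2) hold. If a child $v$ is a surprise, then $\Ex_w$ and $\Ex_v$ are nonempty. So (C3) holds.
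\end{proof}

We could get a walk by identifying moments of the same instant with the same cluster. However, a thread could then switch repeatedly from a moment with many surprises behind it to one with many ahead of it. We avoid this by keeping two copies of each cluster. One copy takes its past from a moment with the cheapest past. The required successors are taken from a moment with the cheapest future and are put in the other copy.

\begin{lemma}[Folding]
\label{lem:folding}
Assume an expectation structure sustains $\phi$ until $t$, and $s(v)\le N$ for all moments $v$ of instant at most $t$. Then there is an initial walk of length $t$ and cost at most $2N$.
\end{lemma}

\begin{proof}
For a moment $w$ of instant at most $t$, put
\[
s^+(w)=\max\{s(\pi[t])-s(w)\mid\pi\in\Ac_w\}.
\]
Note $0\le s^+(w)\le N$. Let $\mathcal K_i$ be the set of clusters of moments of instant $i$. For $m\in\mathcal K_i$, among the moments of instant $i$ with cluster $m$, choose $a_i(m)$ with the least value of $s$, and $b_i(m)$ with the least value of $s^+$.

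Put $L_0=\{(\cl(r),0)\}$. Given $L_i$ with $i<t$, let $R_i$ consist of the following pairs, and let $L_{i+1}$ be its range:
\begin{enumerate}[label=(\roman*)]
\item $\big((\cl(w),0),(m',0)\big)$, where $m'\in\mathcal K_{i+1}$ and $w$ is the parent of $a_{i+1}(m')$;
\item $\big((m,j),(\cl(v),1)\big)$, where $(m,j)\in L_i$ and $v$ is a child of $b_i(m)$.
\end{enumerate}

\textbf{This is an initial walk.} By induction, $\mathcal K_i\times\{0\}\subseteq L_i\subseteq\mathcal K_i\times\{0,1\}$. Then $R_i\subseteq L_i\times L_{i+1}$, and the types occurring in $L_i$ are exactly the types $\tp(\pi,i)$ with $\pi\in\Ac$. So $L_i$ is a layer. By Lemma \ref{lem:cover}, the pairs in (ii) give (C1) for every node of $L_i$. Every pair in $R_i$ comes from a moment and one of its children, so the same lemma gives (C2) and (C3).

\textbf{Its cost is at most $2N$.} Let $(m_0,j_0)\dots(m_t,j_t)$ be a thread. No pair leads from the copy $1$ to the copy $0$. So there is $l$ such that $j_i=0$ exactly for $i\le l$.

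Let $i<l$. The step from $i$ to $i+1$ is of the kind (i), so the parent $w$ of $a_{i+1}(m_{i+1})$ has cluster $m_i$. Then
\[
s(a_{i+1}(m_{i+1}))=s(w)+\sigma(m_{i+1})\ge s(a_i(m_i))+\sigma(m_{i+1}).
\]
Summing, $\sigma(m_1)+\dots+\sigma(m_l)\le s(a_l(m_l))\le N$.

Let $l\le i<t$. The step is of the kind (ii), so $b_i(m_i)$ has a child $v$ with cluster $m_{i+1}$. Then
\[
s^+(b_i(m_i))\ge\sigma(m_{i+1})+s^+(v)\ge\sigma(m_{i+1})+s^+(b_{i+1}(m_{i+1})).
\]
Summing, $\sigma(m_{l+1})+\dots+\sigma(m_t)\le s^+(b_l(m_l))\le N$.
\end{proof}

\subsection{Rational growth}

A \emph{max-plus automaton} is a nondeterministic finite automaton with weights on its transitions. It maps a word to the greatest weight of an accepting path labeled by that word, and to $-\infty$ if there is none.

\begin{fact}[Colcombet, Daviaud and Zuleger \cite{CDZ}]
\label{fact:CDZ}
Given a max-plus automaton with weights in $\mathbb N$ over a nonempty alphabet $\Gamma$ that computes a function $f:\Gamma^*\to\mathbb N$, one can compute a rational $\beta\in[0,1]$ such that
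\[
1+\min\{f(u)\mid |u|\ge t\}=\Theta(t^\beta).
\]
\end{fact}

In \cite{CDZ}, this is stated for the inverse function: $\sup\{|u|\mid f(u)\le N\}$ is $\Theta(N^{1/\beta})$, or is infinite for some $N$, which is the case $\beta=0$.

Let $\mathcal G$ be the finite directed multigraph whose vertices are the layers on initial walks and whose edges are the links between them. It is computable from $\phi$. Let $K$ be its number of vertices. Call a strongly connected component of $\mathcal G$ \textbf{cyclic} if it contains an edge. For a cyclic component $\mathcal C$, let $g_{\mathcal C}(t)$ be the least cost of a walk of length $t$ inside $\mathcal C$. Note $g_{\mathcal C}$ is nondecreasing and $g_{\mathcal C}(t)\le t$.

\begin{lemma}[Exponents of components]
\label{lem:component}
For every cyclic component $\mathcal C$, one can compute a rational $\alpha_{\mathcal C}\in[0,1]$ with $g_{\mathcal C}(t)+1=\Theta(t^{\alpha_{\mathcal C}})$.
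\end{lemma}

\begin{proof}
Take the links inside $\mathcal C$ as letters. We form the disjoint union of two max-plus automata.

The states of the first are the nodes, all initial and final. For every letter $(L,R,L')$ and $(x,x')\in R$, it has a transition from $x$ to $x'$ on that letter with weight $\sigma(x')$. It maps a walk to its cost, and any word $u$ to at most $|u|$.

The second is a deterministic automaton for the words in which two consecutive links do not share the intermediate layer, with weight $1$ on all transitions. These words are exactly the nonempty words that are not walks.

The union computes the function $f$ that is $0$ on the empty word, $\cost(u)$ on walks $u$, and $|u|$ on the other words $u$. By the two properties of $g_{\mathcal C}$ just noted, $\min\{f(u)\mid|u|\ge t\}=g_{\mathcal C}(t)$. Apply Fact \ref{fact:CDZ}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:growth} and Corollary \ref{cor:forever}]
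Assume $\mathcal G$ has no cyclic component. Then there is no initial walk of length $K$. By Lemmas \ref{lem:rules-surprises} and \ref{lem:folding}, $\rho_\phi(K)=\infty$, so $\phi$ is not sustainable.

Assume $\mathcal G$ has a cyclic component, and let $\alpha$ be the least $\alpha_{\mathcal C}$. We show that $\phi$ is sustainable with exponent $\alpha$. This also gives the decidability and computability claims.

\textbf{The lower bound.} Let $t\ge2K$ and assume $\rho_\phi(t)$ is finite. By Lemmas \ref{lem:rules-surprises} and \ref{lem:folding}, there is an initial walk of length $t$ and cost at most $2\rho_\phi(t)$. It changes its component at most $K-1$ times. So it has a part of length $\lfloor t/K\rfloor-1\ge1$ inside one component, which must be cyclic. Then
\[
2\rho_\phi(t)+1\ge\min_{\mathcal C}g_{\mathcal C}(\lfloor t/K\rfloor-1)+1=\Omega(t^\alpha).
\]

\textbf{The upper bound.} Fix $\mathcal C$ with $\alpha_{\mathcal C}=\alpha$. We construct an infinite initial walk whose first $t$ links have cost $N(t)=O(t^\alpha)$.

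Assume $\alpha=0$, and let $N$ bound $g_{\mathcal C}$. The walks inside $\mathcal C$ of cost at most $N$ are closed under prefixes and have unbounded length. By K\"onig's lemma, there is an infinite walk all of whose prefixes cost at most $N$. Put an initial walk leading to its first layer in front of it.

Assume $\alpha>0$. Let $u_j$ be a cheapest walk of length $2^j$ inside $\mathcal C$. Form the infinite initial walk $z_0u_0z_1u_1\cdots$, where the $z_j$ are connecting walks of length less than $K$. They exist because $\mathcal C$ is strongly connected and reachable from an initial layer. Then
\[
N(t)\le\sum_{j=0}^{\lceil\log_2t\rceil}\big(K+g_{\mathcal C}(2^j)\big)=O(t^\alpha).
\]

In either case, unfold the walk by Lemma \ref{lem:unfolding}, apply Lemma \ref{lem:surprises-rules} to the result, and put $\CC^t=\CC_{N(t+d)}$. This context sustains $\phi$ until $t$ and has at most $N(t+d)+2=O(t^\alpha)$ rules. As $N(t)$ is nondecreasing, its rules are rules of $\CC^{t+1}$. The theorem follows.

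If $\alpha=0$, then $N(t)$, and hence $\CC^t$, is eventually constant. That context sustains $\phi$ until every $t$. Conversely, if one context does so, then $\rho_\phi$ is bounded and $\alpha=0$. The corollary follows.
\end{proof}

\subsection{Bounded or linear growth without temporal necessities}

\begin{fact}[Zwick and Paterson {\cite[Section 2]{ZP}}]
\label{fact:ZP}
Consider a finite directed graph with integer weights on its edges, in which every vertex has an outgoing edge and belongs to a minimizing or a maximizing player. Let $\nu_k(x)$ be the value of the game that starts at $x$, lasts $k$ moves, and pays the sum of the weights. There is a rational $\nu(x)$, computable from the graph, such that $\nu_k(x)=k\nu(x)+O(1)$.
\end{fact}

\begin{proof}[Proof of Theorem \ref{thm:historical}]
As $\phi$ has no temporal necessity, every nonempty set of nodes is a layer. So different nodes can choose their covers independently.

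Let $Z_0$ be the set of all clusters, and $Z_{j+1}$ the set of clusters covered by a subset of $Z_j$. This sequence is decreasing, so it is constant from $J=|Z_0|$ on. Put $Z=Z_J$. Every $m\in Z$ is covered by a subset of $Z$, and covers are nonempty by (C1). For $m\in Z$, define
\[
c_0(m)=0,\qquad
c_{k+1}(m)=\min_{B\subseteq Z,\ B\text{ covers }m}\ \max_{m'\in B}\big(\sigma(m')+c_k(m')\big).
\]
Let $c(t)$ be the least $c_t(m)$ with $m\in Z$ initial. We claim that such an $m$ exists and
\begin{equation}
\label{eq:sandwich}
c(t)\le\rho_\phi(t+J),\qquad\rho_\phi(t)\le c(t+d)+2.
\end{equation}

Take a context with $\rho_\phi(t+J)$ rules sustaining $\phi$ until $t+J$. By Lemma \ref{lem:cover} and downward induction on $i$, a moment of instant $i\le t+J$ has its cluster in $Z_{t+J-i}$. So all moments of instant at most $t$, including the root, have their clusters in $Z$. By another downward induction with Lemma \ref{lem:cover}, every moment $w$ of instant $i\le t$ lies on an accepted timeline with at least $c_{t-i}(\cl(w))$ surprises at the instants $i+1,\dots,t$. Taking $w=r$ and using Lemma \ref{lem:rules-surprises}, we get the first inequality.

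For the second, let $T=t+d$. We build an infinite initial walk with nodes $(m,0)$, $m\in Z$. Start with an initial cluster attaining $c(T)$. At a step $i<T$, the successors of $m$ form a cover attaining the minimum for $c_{T-i}(m)$. At later steps, they form any cover inside $Z$. Each new layer is the set of all chosen successors. The first $T$ links cost at most $c(T)$. Now apply Lemmas \ref{lem:unfolding} and \ref{lem:surprises-rules}.

Consider the following game. At $m\in Z$, the minimizer moves to a cover $B\subseteq Z$ of $m$, with weight $0$. At $B$, the maximizer moves to some $m'\in B$, with weight $\sigma(m')$. Then $c_k(m)=\nu_{2k}(m)$. By Fact \ref{fact:ZP}, $c(t)=\mu t+O(1)$, where $\mu$ is the least $2\nu(m)$ with $m\in Z$ initial. It is a computable rational, and it lies in $[0,1]$ because $0\le c(t)\le t$. By \eqref{eq:sandwich}, $\rho_\phi(t)=\mu t+O(1)$.
\end{proof}

\section{From automata to formulas}
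\label{app:B}

We first prove the simulation lemma, and then apply it to two families of automata.

\subsection{Simulation}

\begin{proof}[Proof of Lemma \ref{lem:simulation}]
\textbf{The lower bound.} Let $(\MM,\CC)$ sustain $\phi_\Aut$ until $t$. The truth of $\Box\cc_a$ depends only on the instant. By (F1), for every $i<t$ we can choose $a_i$ such that $\Box\cc_{a_i}$ is true at the instant $i$. Put $u=a_0\dots a_{t-1}$.

Take a path of $\Aut$ of weight $h_\Aut(u)$, with states $y_i,\dots,y_j$ and label $a_i\dots a_{j-1}$, where $j\le t$. By (F3), some moment $w_i$ of instant $i$ satisfies $\go$, and hence $\st_{y_i}$. By (F4), there are moments $w_i<\dots<w_j$ such that every $w_l$ satisfies $\st_{y_l}$, and also satisfies $\al$ if the transition into $y_l$ has weight $1$. In that case, (F2) at $w_{l-1}$ gives $\Ex_{w_{l-1}}\cap\Ac_{w_l}=\emptyset$, and (F2) at $w_l$ gives $\Ex_{w_l}\ne\emptyset$. So $w_l$ is a surprise. By Lemma \ref{lem:rules-surprises},
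\[
|\DD|\ge s(w_j)\ge h_\Aut(u)\ge H_\Aut(t).
\]

\textbf{The upper bound.} Take an infinite word $a_0a_1\dots$ whose prefix of length $t$ attains $H_\Aut(t)$. We build a tree labeled by $Q\cup\{\star,\circ\}$, with the root labeled $\star$. A state $w$ of instant $i$ has the following children:
\begin{itemize}
\item one child labeled $\circ$;
\item one child labeled $\star$, if $w$ is labeled $\star$;
\item one child labeled $y'$ for every transition $(y,a_i,k,y')$ such that $w$ is labeled $y$ or $\star$.
\end{itemize}
The atom $\al$ holds exactly at the children of the third kind with $k=1$. The atom $\go$ holds exactly at the label $\star$, and $\st_y$ exactly at the labels $y$ and $\star$. At a state of instant $i$, $\cc_a$ holds iff $a=a_i$.

Accept all timelines, and let $\Ex_w$ consist of the timelines through $w$ with no $\al$ strictly after $w$. The children labeled $\circ$ make every $\Ex_w$ nonempty. This is an expectation structure whose surprises are exactly the states with $\al$. As $\Ac$ and $\Ex_r$ are nonempty, for either choice of $\Box$, the formula $\Box\cc_a$ is true at the instant $i$ iff $a=a_i$. So (F1)--(F4) hold everywhere.

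On a timeline, the steps of the third kind are consecutive, and they form a path of $\Aut$. Thus a moment $v$ of instant at most $t+1$ has
\[
s(v)\le h_\Aut(a_0\dots a_t)\le H_\Aut(t)+1.
\]
The $\XX$-depth of $\phi_\Aut$ is $1$. By Lemma \ref{lem:surprises-rules}, $\rho_{\phi_\Aut}(t)\le H_\Aut(t)+3$.
\end{proof}

\subsection{All rational exponents}

Fix $1\le p\le q$ and the alphabet $\{1,\dots,q\}$. For $1\le l\le q$, let $I_l$ consist of the letters $l,l+1,\dots,l+p-1$, taken modulo $q$. Every letter is in $I_l$ for exactly $p$ indices $l$.

A word $u=a_1\dots a_t$ has the \emph{gaps} $0,\dots,t$. A set of gaps is an \textbf{$l$-set} if $\max\{a_{i+1},\dots,a_j\}\in I_l$ for all its elements $i<j$. It suffices to check this for consecutive elements. Let $n_l(u)$ be the greatest size of an $l$-set. For the empty word, this is $1$.

Let $a$ be the greatest letter of a nonempty word $u$, and write $u=u_0\,a\,u_1\cdots a\,u_k$, where no $u_j$ contains $a$. The gaps of $u$ are partitioned into those of the words $u_j$. Between gaps in different parts, the greatest letter is $a$. Therefore
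\begin{equation}
\label{eq:recursion}
n_l(u)=
\begin{cases}
\sum_j n_l(u_j)&\text{if }a\in I_l,\\
\max_j n_l(u_j)&\text{if }a\notin I_l.
\end{cases}
\end{equation}

\begin{lemma}[A product inequality]
\label{lem:product}
For every word $u$, $\prod_{l=1}^q n_l(u)\ge(|u|+1)^p$.
\end{lemma}

\begin{proof}
We use induction on $|u|$. The claim is clear for the empty word. Otherwise, decompose $u$ as above. By \eqref{eq:recursion} and H\"older's inequality for the $p$ indices $l$ with $a\in I_l$,
\[
\prod_{l:\,a\in I_l}n_l(u)^{1/p}\ \ge\ \sum_j\ \prod_{l:\,a\in I_l}n_l(u_j)^{1/p}.
\]
For the other indices, $n_l(u)\ge n_l(u_j)$ for every $j$. Then, by the inductive hypothesis,
\[
\prod_{l=1}^q n_l(u)^{1/p}\ \ge\ \sum_j\prod_{l=1}^q n_l(u_j)^{1/p}\ \ge\ \sum_j(|u_j|+1)=|u|+1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Let $\Aut$ have the states $(l,j)$ with $1\le l\le q$ and $0\le j\le q$. On a letter $a$, it can move from $(l,j)$ to $(l,\max\{j,a\})$ with weight $0$. If $\max\{j,a\}\in I_l$, it can also move to $(l,0)$ with weight $1$.

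On a path with first coordinate $l$, the gaps immediately after the transitions of weight $1$ form an $l$-set. Conversely, an $l$-set of size $k\geq1$ gives a path of weight $k-1$ that starts in $(l,0)$ at its first gap. So
\[
\max_l n_l(u)-1\le h_\Aut(u)\le\max_l n_l(u).
\]
By Lemma \ref{lem:product}, $H_\Aut(t)\ge(t+1)^{p/q}-1$.

For $t\ge1$, put $k=\lceil(t+1)^{1/q}\rceil\ge2$. Let $z_0$ be the empty word, and $z_a=(z_{a-1}\,a)^{k-1}z_{a-1}$ for $1\le a\le q$. Then $|z_q|=k^q-1\ge t$. By \eqref{eq:recursion}, $n_l(z_q)=k^p$ for every $l$. The prefix of $z_q$ of length $t$ shows $H_\Aut(t)\le k^p$. By Lemma \ref{lem:simulation},
\[
(t+1)^{p/q}-1\ \le\ \rho_{\phi_\Aut}(t)\ \le\ \big\lceil(t+1)^{1/q}\big\rceil^p+3 .\qedhere
\]
\end{proof}

\subsection{Undecidability of the leading constant}

\begin{fact}[Daviaud, Guillon and Merlet {\cite[Theorem 2]{DGM}}]
\label{fact:DGM}
The following is undecidable: given a max-plus automaton over three letters with weights in $\{-1,0,1\}$, all of whose states are initial and final, does every nonempty word label a path of nonnegative weight?
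\end{fact}

\begin{proof}[Proof of Theorem \ref{thm:undecidable}]
Given such an automaton $\But$, we construct a 0/1-automaton $\Aut$ over the same letters. It has the states of $\But$ and a new state $\delta$ for every transition $\delta=(y,a,k,y')$ of $\But$. Choose $k_1,k_2\in\{0,1\}$ with $k_1+k_2=k+1$. Give $\Aut$ the transitions $(y,a,k_1,\delta)$ and $(\delta,b,k_2,y')$ for all letters $b$. Finally, add a separate cycle of three states whose steps read all letters and have the weights $1,0,0$.

The function $H_\Aut$ is subadditive. By Fekete's lemma, $\lambda=\lim_tH_\Aut(t)/t$ exists. By Lemma \ref{lem:simulation}, $\phi_\Aut$ is sustainable and $\lambda=\lim_t\rho_{\phi_\Aut}(t)/t$. The cycle gives $\lambda\ge1/3$. We show that $\lambda\ge1/2$ iff the answer for $\But$ is yes.

Assume the answer is yes. In a word of length $2n$, the letters at odd places label a path of $\But$ of nonnegative weight. The corresponding path of $\Aut$ reads the whole word and has weight at least $n$. So $H_\Aut(2n)\ge n$, and $\lambda\ge1/2$.

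Assume the answer is no. Let $u$ be a word of length $\ell\ge1$ all of whose paths, if any, have weight at most $-1$. Let $u_n$ be obtained from $u^n$ by doubling every letter, so that $|u_n|=2n\ell$. Consider a path of $\Aut$ outside the added cycle that is labeled by a factor of $u_n$. After deleting at most one transition at each end, it is empty or corresponds to a path of $\But$. The latter reads every second letter of a factor of $u_n$, so its label is a factor of $u^n$.

Cut this path of $\But$ at the boundaries of the copies of $u$. A piece reading a whole copy contributes at most $\ell-1$ to the weight in $\Aut$. There are at most two other pieces, each contributing at most $2\ell$. Taking the added cycle into account,
\[
H_\Aut(2n\ell)\le h_\Aut(u_n)\le\max\Big\{n(\ell-1)+4\ell+2,\ \frac{2n\ell}{3}+1\Big\}.
\]
Thus $\lambda\le\max\{(\ell-1)/(2\ell),\,1/3\}<1/2$.

Letting $\But$ run through an effective list of the instances in Fact \ref{fact:DGM}, the formulas $\phi_\Aut$ form the required sequence.
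\end{proof}

\end{document}
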